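# The cost of a self-adaptive filter parameter: tight deterministic oracle bounds for smooth convex problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A flexible filter judges points by the criterion $l_\delta=f+\delta h$, where $h$ is the constraint violation and $\delta$ changes during the run. We determine how many first-order oracle calls a deterministic method needs, in high dimension, to hold an $\varepsilon$-minimizer of the criterion in force when $\delta$ moves arbitrarily in $[0,\Lambda]$. Let the objective and the constraints be convex with moduli $\mu\ge0$ and $\sigma\ge0$. Let $L$ be the smoothness constant, $R$ the radius of the domain, and $H$ the oscillation of the maximum of the constraints. If $(\mu+\sigma\Lambda)R^2\le\Lambda H\le LR^2/2$, $\varepsilon\le\Lambda H$ and $\mu+\sigma\Lambda+\varepsilon/R^2\le L/900$, the answer is, up to absolute constants,

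$$\left(\frac{LH}{\varepsilon}\int_0^\Lambda\frac{d\delta}{\mu+\sigma\delta+\varepsilon/R^2}\right)^{1/2}.$$

A filter method with a secant update of its parameter attains this bound. The lower bound holds already for one constraint and a nondecreasing parameter. For smooth nonconvex problems bounded below, we show that approximate stationary points for all $\delta\in[0,\Lambda]$ can be found within the usual $O(\varepsilon^{-2})$ bound for one value.

**MSC:** Primary 90C25; secondary 90C30, 90C60

**Keywords:** filter; self-adaptive; penalty parameter; oracle complexity; lower bound

## 1 Introduction

Our subject is the problem

$$\text{(P)}\qquad \min_{x\in X} f(x)\quad\text{s.t.}\quad c_i(x)\le0,\quad i=1,\dots,m,$$

where $X\subset\mathbb R^n$ is a known closed convex set. We write

$$\bar c=\max_i c_i,\qquad h=\max\{\bar c,0\},\qquad l_\delta=f+\delta h,\qquad \psi(\delta)=\inf_X l_\delta .$$

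One *oracle call* returns the values and gradients of $f$ and all $c_i$ at one point.

Fletcher and Leyffer [1] introduced filters to avoid fixing an exchange rate between $f$ and $h$. Nie and Ma [2] combined the two measures in a filter entry with a constant weight, and Curtis and Nocedal [3] worked with an interval of penalty parameters. Su, Li and Hou [4] let the weight $\delta$ rise and fall in response to the last trial point, with the aim of reducing the computational cost. Their evidence for this reduction is numerical.

A moving criterion has a cost of its own, because work done for one value of $\delta$ may be useless for the next. For convex problems, a fixed criterion can be minimized in $O(\varepsilon^{-1/2})$ calls [5]. Problem (P) can be solved at the same rate, up to logarithmic or multiplier-dependent factors, by methods that control their own parameters [5–7]. We ask how much of this speed survives when the parameter comes from an arbitrary update rule.

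We show that, under Assumptions A1–A3 below and for $\varepsilon\le\Lambda H$ and $\mu+\sigma\Lambda+\varepsilon/R^2\le L/900$, the deterministic complexity in high dimension has the order of

$$K(\varepsilon)=\left(\frac H\varepsilon\int_0^\Lambda\kappa_\varepsilon(\delta)\,d\delta\right)^{1/2},\qquad \kappa_\varepsilon(\delta)=\frac{L}{\mu+\sigma\delta+\varepsilon/R^2}.\tag{1}$$

Three cases of this formula are as follows.

| Case | Calls sufficient for a fixed $\delta$ | Calls necessary and sufficient for a moving $\delta$ |
|---|---|---|
| $\mu=\sigma=0$ | $\sqrt{LR^2/\varepsilon}$ | $\sqrt{LR^2\Lambda H}\,/\,\varepsilon$ |
| $\sigma=0$, $\mu R^2\ge\varepsilon$ | $\sqrt{L/\mu}\,\ln(LR^2/\varepsilon)$ | $\sqrt{L\Lambda H/(\mu\varepsilon)}$ |
| $\mu=0$, $H=\sigma R^2$ | $\sqrt{LR^2/\varepsilon}$ | $\sqrt{(LR^2/\varepsilon)\ln(1+\Lambda H/\varepsilon)}$ |

In the first case the accelerated rate $N^{-2}$ drops to $N^{-1}$. In the second, linear convergence drops to $N^{-2}$. No amount of memory or warm starting prevents either loss. With strongly convex constraints, as in the third case, flexibility costs only the square root of a logarithm, and this factor cannot be removed.

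The closest earlier work concerns approximate solution paths. Giesen *et al.* [8] showed that order $\varepsilon^{-1/2}$ stored solutions are sufficient, and in general necessary, for problems that are concave in a parameter; see also [9]. These results count solutions rather than oracle calls. Combined with [5], they give the upper bound of the first case. Zhu and Liu [10] and Liu and Grigas [11] bound the work of particular path-following schemes. We know of no earlier lower bound of the order (1) for oracle calls, and of no method shown to attain (1) in general.

Our algorithm chooses its parameter by the classical chord rule, analyzed for exact solves by Rote [12]. The update in [4] turns out to be a clipped secant of the same kind. Our hard problems use the max-type functions of Nemirovski and Yudin [13], smoothed as in Guzmán and Nemirovski [14]. The new step is to place many such functions along a convex curve, so that one call makes progress on at most two of them.

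Section 2 describes the model, the subproblem and the filter. Section 3 states the algorithm, and Section 4 proves the upper bounds. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 The accelerated subproblem and the flexible filter

The constants $L,R,H,\Lambda>0$ and $\mu,\sigma\ge0$ are given. Except in Theorem 2, we assume the following.

**Assumptions**

- **A1.** On $\mathbb R^n$, the function $f$ is $\mu$-strongly convex and each $c_i$ is $\sigma$-strongly convex. Modulus zero means convex. The gradients of $f$ and of each $\Lambda c_i$ are $L$-Lipschitz.
- **A2.** We have $0\in X$, $\|x\|\le R$ on $X$, and $\max_X\bar c-\min_X\bar c\le H$.
- **A3.** The constants satisfy $(\mu+\sigma\Lambda)R^2\le\Lambda H\le LR^2/2$.

Assumption A3 fixes the range of constants in which we determine the complexity. For $\mu=\sigma=0$ it only requires $\Lambda H\le LR^2/2$. No constraint qualification is assumed.

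A deterministic *method* knows $X$ and the constants. At iteration $k$ it makes one oracle call, receives a parameter $\delta_k\in[0,\Lambda]$, and names a point $x_k\in X$. Its memory and its other computations are unrestricted.

**Definition 1** The *flexible complexity* $T(\varepsilon)$ is the least $N$ for which some method guarantees

$$\min_{k\le N}\,\bigl[l_{\delta_k}(x_k)-\psi(\delta_k)\bigr]\le\varepsilon$$

in every dimension, for every problem satisfying A1–A2 and every sequence $\{\delta_k\}\subset[0,\Lambda]$.

Since all sequences are allowed, the definition covers every self-adaptive rule with values in $[0,\Lambda]$.

### 2.1 The accelerated subproblem

The function $h$ vanishes on the feasible set, so it does not inherit strong convexity. We therefore work first with

$$\bar l_\delta=f+\delta\bar c,\qquad \bar\psi(\delta)=\min_X\bar l_\delta .$$

The function $\bar l_\delta$ is $(\mu+\sigma\delta)$-strongly convex, and $\bar\psi$ is concave. Let $\ell(\cdot\,;y)$ be obtained from $\bar l_\delta$ by linearizing $f$ and every $c_i$ at $y$. It is convex, and A1 gives

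$$\ell(z;y)\le\bar l_\delta(z)\le\ell(z;y)+L\|z-y\|^2.\tag{2}$$

We use the following standard accelerated iteration [5, 15], with $z^0=x^0\in X$ and $\theta_j=2/(j+2)$:

$$\begin{aligned}
y^j&=(1-\theta_j)x^j+\theta_jz^j,\\
z^{j+1}&=\operatorname*{argmin}_{z\in X}\ \ell(z;y^j)+\theta_jL\|z-z^j\|^2,\\
x^{j+1}&=(1-\theta_j)x^j+\theta_jz^{j+1}.
\end{aligned}\tag{3}$$

Each step uses one call. The subproblem is always feasible, and it is a quadratic program when $X$ is polyhedral.

**Lemma 1** *Let $e>0$ and $\bar l_\delta(x^0)-\bar\psi(\delta)\le2e$. After $k=\lceil12\sqrt{\kappa_e(\delta)}\rceil$ steps of (3), we have $\bar l_\delta(x^k)-\bar\psi(\delta)\le e/4$.*

*Proof* Let $x^*$ minimize $\bar l_\delta$ on $X$, and put $E_j=\bar l_\delta(x^j)-\bar\psi(\delta)$. By (2) and the convexity of $\ell$,

$$\bar l_\delta(x^{j+1})\le(1-\theta_j)\bar l_\delta(x^j)+\theta_j\bigl[\ell(z^{j+1};y^j)+\theta_jL\|z^{j+1}-z^j\|^2\bigr].$$

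Comparing $z^{j+1}$ with $x^*$ in the strongly convex subproblem gives

$$E_{j+1}\le(1-\theta_j)E_j+\theta_j^2L\bigl(\|x^*-z^j\|^2-\|x^*-z^{j+1}\|^2\bigr).$$

Divide by $\theta_j^2$ and sum, using $\theta_0=1$ and $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$. This yields $E_k\le4L\|x^*-x^0\|^2/(k+1)^2$. By A2 and strong convexity,

$$\|x^*-x^0\|^2\le\min\Bigl\{4R^2,\frac{4e}{\mu+\sigma\delta}\Bigr\}\le\frac{8e\,\kappa_e(\delta)}L .$$

Hence $E_k\le32e/144<e/4$. □

### 2.2 The flexible filter

A *filter* $\mathcal F$ is a finite set of points $\xi_j\in X$, stored with their pairs $(\bar c_j,f_j)=(\bar c(\xi_j),f(\xi_j))$. Its *envelope* is the concave, piecewise affine function

$$U_{\mathcal F}(\delta)=\min_j\,(f_j+\delta\bar c_j),\qquad U_\emptyset=+\infty .$$

**Definition 2** A point $x$ is *acceptable* to $\mathcal F$ at the parameter $\delta$ and tolerance $e$ if

$$\bar l_\delta(x)\le U_{\mathcal F}(\delta)-e/2.\tag{4}$$

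**Definition 3** A filter is *$e$-complete* if $U_{\mathcal F}-\bar\psi\le e$ on $[0,\Lambda]$.

**Lemma 2** *Let $\mathcal F$ be $e$-complete. For every $\delta\in[0,\Lambda]$, a convex combination $x$ of its points with $l_\delta(x)\le\psi(\delta)+e$ can be found without oracle calls.*

*Proof* Choose weights $w$ in the unit simplex that minimize

$$\sum_jw_jf_j+\delta\max\Bigl\{\sum_jw_j\bar c_j,0\Bigr\}=\max_{0\le\delta'\le\delta}\sum_jw_j(f_j+\delta'\bar c_j),$$

and put $x=\sum_jw_j\xi_j$. By convexity, $l_\delta(x)$ is at most the minimum value. By the minimax theorem, this value equals $\max_{0\le\delta'\le\delta}U_{\mathcal F}(\delta')$. Since $\delta'\bar c\le\delta h$, we have $U_{\mathcal F}(\delta')\le\bar\psi(\delta')+e\le\psi(\delta)+e$. □

## 3 A secant flexible filter algorithm

The algorithm works in stages. Each stage takes its starting points from a $2e$-complete filter $\mathcal G$ and builds an $e$-complete filter $\mathcal F$. It uses an internal parameter $\delta$. Whenever the external rule announces $\delta_k$, the point $x_k$ is formed from $\mathcal G$ as in Lemma 2. Until $\mathcal G$ exists, we take $x_k=0$.

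**Algorithm A**

- *Step 0.* Let $x^0$ minimize $\nabla f(0)^Tx$ over $X$. Evaluate its pair, and set $\mathcal G=\{x^0\}$ and $e=LR^2/2$.
- *Step 1.* Set $\mathcal F=\emptyset$ and $a=\delta=0$. Let $B$ consist of $0$, $\Lambda$ and the points of $(0,\Lambda)$ where $\kappa_e=2^{-j}\kappa_e(0)$ for some integer $j\ge1$.
- *Step 2.* Start from the point of $\mathcal G$ with the least value of $\bar l_\delta$, and perform $\lceil12\sqrt{\kappa_e(\delta)}\rceil$ steps of (3). Evaluate the pair of the resulting point $x$.
- *Step 3.* If (4) holds, add $x$ to $\mathcal F$. Otherwise set $a=\delta$.
- *Step 4.* If $a<\Lambda$, let $\delta$ be the smallest point of $(a,\Lambda]$ that belongs to $B$ or is a kink of $U_{\mathcal F}$, and go to Step 2.
- *Step 5.* Set $\mathcal G=\mathcal F$, halve $e$, and go to Step 1.

**Remark 1** A kink of the envelope is a secant slope $-(f_i-f_j)/(\bar c_i-\bar c_j)$ between two entries. In the two regions where the rule of [4] changes the parameter, its value before clipping is $\delta-\Delta l_\delta/\Delta h=-\Delta f/\Delta h$. That rule takes the secant between the current point and the trial point. Step 4 takes it between neighboring entries of the filter.

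**Remark 2** The algorithm uses neither $H$ nor the target accuracy $\varepsilon$.

## 4 The convergence properties

### 4.1 Convex problems

In every stage, $\kappa_e$ is nonincreasing in $\delta$. Moreover $\kappa_e\ge1$, by A3 and $e\le LR^2/2$.

**Lemma 3** *Suppose that $\mathcal G$ is $2e$-complete. Then the stage accepts $M\le1+\sqrt{4\Lambda H/e}$ points, and the parameters $\tau_1,\dots,\tau_M$ at which they are accepted satisfy*

$$\sum_{j=1}^M\sqrt{\kappa_e(\tau_j)}\le\sqrt{\kappa_e(0)}+2K(e).\tag{5}$$

*Proof* Suppose that $\xi_i$ is accepted before $\xi_j$. By (4) and Lemma 1, respectively,

$$\bar l_{\tau_j}(\xi_i)-\bar l_{\tau_j}(\xi_j)\ge e/2,\qquad \bar l_{\tau_i}(\xi_j)-\bar l_{\tau_i}(\xi_i)\ge-e/4 .$$

Adding these inequalities gives

$$(\tau_j-\tau_i)(\bar c_i-\bar c_j)\ge e/4.\tag{6}$$

This relation is symmetric in $i$ and $j$.

Take any finite number $M$ of accepted points and order them by increasing parameter. By (6), the differences $\Delta\tau_j=\tau_j-\tau_{j-1}$ and $\Delta c_j=\bar c_{j-1}-\bar c_j$ are positive. Their sums are at most $\Lambda$ and $H$. The Cauchy–Schwarz inequality gives

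$$(M-1)\sqrt{e/4}\le\sum_{j\ge2}\sqrt{\Delta\tau_j\,\Delta c_j}\le\sqrt{\Lambda H},$$

which bounds the number of acceptances.

For $j\ge2$, (6) and the monotonicity of $\kappa_e$ give

$$\sqrt{\kappa_e(\tau_j)}\le\Bigl(\frac4e\,\Delta c_j\int_{\tau_{j-1}}^{\tau_j}\kappa_e(\delta)\,d\delta\Bigr)^{1/2}.$$

Summing and applying the Cauchy–Schwarz inequality again proves (5). □

**Lemma 4** *Suppose that $\mathcal G$ is $2e$-complete. Then the stage ends with an $e$-complete filter after at most $14\bigl(9\sqrt{\kappa_e(0)}+8K(e)\bigr)$ calls.*

*Proof* We first show that, once the first point is accepted,

$$U_{\mathcal F}-\bar\psi\le e\quad\text{on }[0,a].\tag{7}$$

For $a=0$ this follows from Lemma 1. An acceptance only lowers the envelope, so it preserves (7). If $x$ is rejected at $\delta$, then

$$U_{\mathcal F}(\delta)<\bar l_\delta(x)+e/2\le\bar\psi(\delta)+3e/4 .$$

By Step 4 the envelope is affine on $[a,\delta]$. Thus $U_{\mathcal F}-\bar\psi$ is convex there and is at most $e$ at both ends. This extends (7) to $[0,\delta]$.

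Rejections occur at strictly increasing parameters, each of which lies in $B$ or is a kink. Each acceptance creates at most two kinks. By Lemma 3 the stage is finite, and (7) shows that its final filter is $e$-complete.

It remains to count the calls. Let a rejection occur at a kink $v$, created by the acceptance at $\tau_j$. Let $a'$ be the value of $a$ at that acceptance. Then $a'<v$, and no point of $B$ lies strictly between $a'$ and $\tau_j$. Hence

$$\kappa_e(v)\le\kappa_e(a')\le2\kappa_e(\tau_j).$$

The definition of $B$ also gives $\sum_{\delta\in B}\sqrt{\kappa_e(\delta)}\le5\sqrt{\kappa_e(0)}$. By (5), the sum of $\sqrt{\kappa_e(\delta)}$ over all executions of Step 2 is at most

$$(1+2\sqrt2)\bigl(\sqrt{\kappa_e(0)}+2K(e)\bigr)+5\sqrt{\kappa_e(0)}\le9\sqrt{\kappa_e(0)}+8K(e).$$

Since $\kappa_e\ge1$, each execution uses at most $14\sqrt{\kappa_e(\delta)}$ calls. □

**Theorem 1** *Let A1–A3 hold and let $0<\varepsilon\le\Lambda H$. There is an absolute constant $C$ such that, within $CK(\varepsilon)$ calls, Algorithm A produces an $\varepsilon$-complete filter with at most $1+\sqrt{8\Lambda H/\varepsilon}$ entries. From then on, $l_{\delta_k}(x_k)-\psi(\delta_k)\le\varepsilon$ at every iteration, for every sequence $\{\delta_k\}\subset[0,\Lambda]$.*

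*Proof* The point of Step 0 satisfies $f(x^0)-\min_Xf\le LR^2/2$. Its error for any $\bar l_\delta$ is therefore at most $LR^2/2+\Lambda H\le LR^2$. By induction, Lemmas 3 and 4 apply to every stage.

The first stage with $e\le\varepsilon$ has $e>\varepsilon/2$. Lemma 3 gives the bound on its size. Since $K$ is decreasing, $K(2e)\le K(e)/\sqrt2$ and $K(\varepsilon/2)\le2K(\varepsilon)$, the terms $K(e)$ up to this stage sum to $O(K(\varepsilon))$. We bound the terms $\sqrt{\kappa_e(0)}$ in two cases.

Case 1. $e\le\Lambda H$. Put $d=\min\{\Lambda,(\mu+e/R^2)/\sigma\}$, with $d=\Lambda$ if $\sigma=0$. On $[0,d]$ we have $\kappa_e\ge\kappa_e(0)/2$. Also $Hd/e\ge1$, because $H\ge\sigma R^2$. Hence

$$\kappa_e(0)\le2K(e)^2,\tag{8}$$

and these terms sum to $O(K(\varepsilon))$.

Case 2. $e>\Lambda H$. Here $\kappa_e(0)\le LR^2/e$, so the terms sum to $O\bigl(\sqrt{LR^2/(\Lambda H)}\bigr)$. By A3 and (8),

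$$\frac{LR^2}{\Lambda H}\le2\kappa_\varepsilon(0)\le4K(\varepsilon)^2 .$$

Finally, (8) shows that $K(\varepsilon)\ge1/\sqrt2$, which absorbs the two calls of Step 0. The last assertion follows from Lemma 2. □

### 4.2 Nonconvex problems

Without convexity the usual goal is approximate stationarity. For this goal an elementary continuation argument shows that flexibility does not increase the standard bound.

Let $q_\delta(\cdot\,;x)$ be obtained from $l_\delta$ by linearizing $f$ and the $c_i$ at $x$. Put

$$z_\delta(x)=\operatorname*{argmin}_{z\in X}\ q_\delta(z;x)+L\|z-x\|^2,\qquad \chi_\delta(x)=2L\|z_\delta(x)-x\| .$$

Then $\chi_\delta(x)=0$ exactly when $x$ is stationary for $l_\delta$ on $X$. For one fixed $\delta$, bounds of order $\varepsilon^{-2}$ for such measures are known [16].

**Theorem 2** *Let $X$ be closed and convex, $x^0\in X$, and $f\ge f_{\rm low}$ on $X$. Let $f$ and each $\Lambda c_i$ have $L$-Lipschitz gradients. Then at most*

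$$1+4L\bigl(l_\Lambda(x^0)-f_{\rm low}\bigr)/\varepsilon^2$$

*calls produce a filter that contains, for every $\delta\in[0,\Lambda]$, a point $x$ with $\chi_\delta(x)<\varepsilon$.*

*Proof* One call at $x$ determines $\chi_\delta(x)$ for all $\delta$. By strong convexity of the subproblem, this function of $\delta$ is continuous. Strong convexity and the bound $l_\delta\le q_\delta(\cdot\,;x)+L\|\cdot-x\|^2$ also give

$$l_\delta(z_\delta(x))\le l_\delta(x)-\chi_\delta(x)^2/(4L).$$

Set $\tau_0=\Lambda$. Given $x^j$, let $\tau_{j+1}$ be the largest $\delta\in[0,\tau_j]$ with $\chi_\delta(x^j)\ge\varepsilon$, and put $x^{j+1}=z_{\tau_{j+1}}(x^j)$. Stop if there is no such $\delta$. Since $h\ge0$,

$$l_{\tau_{j+1}}(x^{j+1})\le l_{\tau_j}(x^j)-\varepsilon^2/(4L),$$

which bounds the number $J$ of steps. The point $x^j$ serves the interval $(\tau_{j+1},\tau_j]$, and $x^J$ serves $[0,\tau_J]$. □

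The order is optimal. In high dimension, finding $\|\nabla f\|\le\varepsilon$ without constraints requires $\Omega(L\Delta/\varepsilon^2)$ calls for $L$-Lipschitz gradients and $f(x^0)-\inf f\le\Delta$ [17].

## 5 The lower bounds

We return to A1–A3 and assume also that

$$\mu+\sigma\Lambda+\varepsilon/R^2\le L/900.\tag{9}$$

Write $\kappa=\kappa_\varepsilon$, so that $\kappa\ge900$ on $[0,\Lambda]$. Put

$$b=8\varepsilon,\qquad r=R/3,\qquad \Gamma=2Hr/R^2 .$$

By A3,

$$\sigma r\le\Gamma/2,\qquad \mu r\le\Lambda\Gamma/2,\qquad \Lambda\Gamma\le Lr.\tag{10}$$

### 5.1 The hard problems

The variable is $x=(t,u)$ with $t\in\mathbb R$. We divide the $t$-axis into cells and attach to each cell a chain of hidden directions in $u$. The parameter $\delta$ selects the cell whose chain must be found.

Let $\nu=\int_0^{\Lambda/8}\kappa$ and $D=\sqrt{64\varepsilon\nu/(\Gamma r)}$. Starting from $\eta_1=y_1=0$, define

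$$\eta_{i+1}=\eta_i+\frac D{\sqrt{\kappa(\eta_i)}},\qquad y_{i+1}=y_i+\frac{16\varepsilon\sqrt{\kappa(\eta_i)}}{\Gamma D},\qquad s_i=\Gamma\eta_i .$$

Thus $(s_{i+1}-s_i)(y_{i+1}-y_i)=2b$. The number of cells is the last index $p$ with $\eta_p\le\Lambda/8$ and $y_p\le r/4$.

**Lemma 5** *We have $S:=\sum_{i=1}^p\sqrt{\kappa(\eta_i)}\ge K(\varepsilon)/48$.*

*Proof* If $\eta_{p+1}>\Lambda/8$, the monotonicity of $\kappa$ gives $\nu\le\sum_{i\le p}\kappa(\eta_i)(\eta_{i+1}-\eta_i)=DS$. Otherwise $y_{p+1}>r/4$, and so $S>r\Gamma D/(64\varepsilon)$. In both cases $S^2\ge\Gamma r\nu/(64\varepsilon)$. Now use $\Gamma r=2H/9$ and $\nu\ge\frac18\int_0^\Lambda\kappa$. □

Let $P_1,\dots,P_p$ be affine functions of one variable with slopes $s_1,\dots,s_p$. Take $P_1=0$, and let $P_i$ and $P_{i+1}$ agree at $(y_i+y_{i+1})/2$. Then $P_{i+1}-P_i$ equals $-b$ at $y_i$ and $b$ at $y_{i+1}$. Summing consecutive differences gives

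$$P_j(y)\le P_i(y)-b\quad\text{if } j<i \text{ and } y\ge y_i,\ \text{ or if } j>i\text{ and } y\le y_i.\tag{11}$$

Put

$$N_i=\Bigl\lfloor\frac{\sqrt{\kappa(\eta_i)}}{30}\Bigr\rfloor\ge\frac{\sqrt{\kappa(\eta_i)}}{60},\qquad \gamma_i=\sqrt{\frac{Lb}{8N_i}} .$$

For orthonormal vectors $v_{ij}$, with $1\le i\le p$ and $1\le j\le N_i$, define the *pieces*

$$A_{ij}(t,u)=P_i(t)+b\Bigl(1-\frac j{2N_i}\Bigr)+\gamma_i\,v_{ij}^Tu .$$

Let $\varphi$ be the maximum of all the functions $P_i(t)$ and $A_{ij}(t,u)$. Its Moreau envelope

$$g(x)=\min_z\Bigl\{\varphi(z)+\frac L4\|x-z\|^2\Bigr\}\tag{12}$$

is convex and has an $(L/2)$-Lipschitz gradient. The hard problem is

$$f=g+\frac\mu2\|x\|^2,\qquad c=\frac\sigma2\|x\|^2+\Gamma\Bigl(\frac r2-t\Bigr),\qquad X=\{x:\|x\|\le r\}.\tag{13}$$

Assumption A1 holds because $\mu+\sigma\Lambda\le L/2$. The oscillation of $c$ on $X$ is at most $\sigma r^2/2+2\Gamma r\le H/2$, so A2 holds. By (10), $c(r,0)<0$, so the problem is strictly feasible.

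The parameter that selects cell $i$ is

$$\delta^{(i)}=\frac{s_i+\mu t_i}{\Gamma-\sigma t_i},\qquad\text{where}\quad t_i=y_i+\frac{2s_i}L .$$

By (10), $0\le t_i\le r/2$ and $\sigma t_i\le\Gamma/4$. It follows that $\delta^{(i)}$ increases with $i$ and that

$$0\le\delta^{(i)}\le\frac43\Bigl(\eta_i+\frac{\mu r}{2\Gamma}\Bigr)\le\frac\Lambda2,\qquad \omega_i:=\mu+\sigma\delta^{(i)}\le\frac43(\mu+\sigma\eta_i).\tag{14}$$

**Lemma 6** *For every $x=(t,u)\in X$ and all $i,j$,*

$$l_{\delta^{(i)}}(x)-\psi(\delta^{(i)})\ge2\varepsilon+\gamma_i\,v_{ij}^Tu .$$

*Proof* Define the convex function

$$Q(t)=P_i(t)-\frac{s_i^2}L+\frac{\omega_i}2t^2+\delta^{(i)}\Gamma\Bigl(\frac r2-t\Bigr).$$

The definition of $\delta^{(i)}$ gives $Q'(t_i)=0$, so $t_i$ minimizes $Q$.

Since $\varphi\ge A_{ij}$, formula (12) gives $g\ge A_{ij}-(s_i^2+\gamma_i^2)/L$. Using $h\ge c$, $j\le N_i$ and $\gamma_i^2/L\le b/8$, we obtain

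$$l_{\delta^{(i)}}(x)\ge Q(t_i)+\frac{3b}8+\gamma_i\,v_{ij}^Tu.\tag{15}$$

Now put $u^*=-(b/\gamma_i)\sum_{j=1}^{N_i}v_{ij}$, so that $\|u^*\|^2=8bN_i^2/L$. The definition of $N_i$ and (14) give

$$\|u^*\|^2\le\frac{64R^2}{900}\le\frac{3r^2}4,\qquad \frac{\omega_i}2\|u^*\|^2\le\frac b8 .$$

Thus $(t_i,u^*)\in X$. At this point $h=c$, because $t_i\le r/2$.

At $(y_i,u^*)$, the pieces of cell $i$ are at most $P_i(y_i)$ by the choice of $u^*$. By (11), so are all other functions in the maximum defining $\varphi$. Taking $z=(y_i,u^*)$ in (12) gives

$$g(t_i,u^*)\le P_i(y_i)+\frac{s_i^2}L=P_i(t_i)-\frac{s_i^2}L .$$

Hence $\psi(\delta^{(i)})\le Q(t_i)+b/8$. Subtracting this from (15) proves the lemma, since $b/4=2\varepsilon$. □

### 5.2 The resisting oracle

Fix a number $N$ of iterations, and let $u$ have dimension $2N+\sum_iN_i$. We choose the directions while the method runs. In each cell, an initial segment of the directions is *revealed*, which means fixed permanently. At the start none is revealed.

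A *completion* assigns the remaining directions so that the whole family is orthonormal and the remaining directions are orthogonal to the $u$-parts of all points queried or named so far. The dimension is large enough for a completion to exist throughout the $N$ iterations.

**Lemma 7** *Each call can be answered by revealing at most two more directions, in such a way that the answer is correct for every later completion.*

*Proof* Let $x=(t,u)$ be the query, and take a completion that accounts for it. Let $z=(y,w)$ be the minimizer in (12). By optimality, $\frac L2(x-z)$ is a convex combination of the gradients of the functions active in $\varphi$ at $z$. Let $\lambda_{ij}\in[0,1]$ be the coefficient of $A_{ij}$.

For an unrevealed direction we have $v_{ij}^Tu=0$, and so

$$\gamma_i\,v_{ij}^Tw=-\frac{2\lambda_{ij}\gamma_i^2}L\in\Bigl[-\frac b{4N_i},0\Bigr].$$

The constant terms of consecutive pieces of cell $i$ differ by $b/(2N_i)$. Hence only the first unrevealed piece of a cell can be active.

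Such a piece has value less than $P_i(y)+b$. If it is active, then $P_i(y)>\max_{i'}P_{i'}(y)-b$. By (11), at most two cells satisfy this inequality. We reveal the directions of the active unrevealed pieces and answer the call using the present completion.

Now $w$ lies in the span of $u$ and the revealed directions. In the present completion and in every later one, all other directions are therefore orthogonal to $w$. So every piece keeps its value at $z$, and the active pieces keep their gradients. The same $z$ remains the minimizer in (12). Consequently $g(x)$ and $\nabla g(x)=\frac L2(x-z)$ are unchanged. The constraint does not depend on the directions. □

**Theorem 3** *Let A3 and (9) hold, and let $N<K(\varepsilon)/5760$. For every deterministic method there are a problem satisfying A1–A2 and a nondecreasing sequence $\{\delta_k\}\subset[0,\Lambda]$ such that*

$$l_{\delta_k}(x_k)-\psi(\delta_k)\ge2\varepsilon,\qquad k=1,\dots,N.$$

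*The problem has one constraint and is strictly feasible. The constraint is affine if $\sigma=0$. If also $\varepsilon\le\Lambda H$, then*

$$\frac{K(\varepsilon)}{5760}\le T(\varepsilon)\le CK(\varepsilon).$$

*Proof* Answer the calls as in Lemma 7. By Lemma 5,

$$\sum_iN_i\ge\frac{K(\varepsilon)}{2880}>2N,$$

so after each call some cell has an unrevealed direction. After call $k$, let $i$ be the first such cell and announce $\delta_k=\delta^{(i)}$. This sequence is nondecreasing.

After iteration $N$, fix any completion. By Lemma 7, the method produces the same run on the resulting problem (13) with the resulting sequence. At iteration $k$, some direction $v_{ij}$ of the selected cell was unrevealed, so its final value is orthogonal to the $u$-part of $x_k$. Lemma 6 gives the error bound. The upper bound on $T(\varepsilon)$ is Theorem 1. □

The same problems show that the filter size in Theorem 1 has the optimal order when $\mu=\sigma=0$. This remains true if arbitrary linear combinations of stored points are allowed.

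**Theorem 4** *Let $\mu=\sigma=0$, and let A3 and (9) hold. For problem (13), any linear subspace that contains an $\varepsilon$-minimizer of $l_\delta$ on $X$ for every $\delta\in[0,\Lambda]$ has dimension at least $\sqrt{\Lambda H/\varepsilon}\,/19200$.*

*Proof* Here $\kappa=LR^2/\varepsilon$ is constant, so Lemma 5 gives $p\ge\sqrt{\Lambda H/\varepsilon}\,/48$. The vectors $w_i=\bigl(0,-N_i^{-1/2}\sum_jv_{ij}\bigr)$ are orthonormal.

If $x=(t,u)\in X$ is an $\varepsilon$-minimizer for $\delta^{(i)}$, Lemma 6 gives $\gamma_iv_{ij}^Tu\le-\varepsilon$ for all $j$. Hence

$$w_i^Tx\ge\frac{\varepsilon\sqrt{N_i}}{\gamma_i}=N_i\sqrt{\varepsilon/L}\ge\frac R{60}\ge\frac{\|x\|}{20}.$$

The orthogonal projection $\Pi$ onto the subspace therefore satisfies $\|\Pi w_i\|\ge1/20$ for every $i$. Its rank is at least $\sum_i\|\Pi w_i\|^2\ge p/400$. □

## 6 Conclusions

For smooth convex problems in the stated range of constants, formula (1) gives the deterministic cost of following a criterion whose parameter moves freely. A filter with a secant parameter update attains this cost. When $\mu=\sigma=0$, the cost exceeds that of a fixed criterion by a factor of order $\sqrt{\Lambda H/\varepsilon}$. The same quantity is the order of the number of points a filter must store to serve every parameter without further calls. In this case the accelerated complexity survives arbitrary updates only if their range is $O(\varepsilon/H)$.

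These results concern the criterion in force. They do not limit methods that choose their own parameter and seek only a solution of (P). They also do not analyze the particular algorithm of [4] or the Maratos effect. Negative parameters, randomized methods and classes with Lipschitz Hessians are not covered.

## References

1. Fletcher R, Leyffer S. Nonlinear programming without a penalty function. *Math Program.* 2002;91:239-69.
2. Nie P, Ma C. A trust region filter method for general nonlinear programming. *Appl Math Comput.* 2006;172:1000-17.
3. Curtis FE, Nocedal J. Flexible penalty functions for nonlinear constrained optimization. *IMA J Numer Anal.* 2008;28:749-69.
4. Su K, Li X, Hou R. A nonmonotone flexible filter method for nonlinear constrained optimization. *J Math Ind.* 2016;6.
5. Nesterov Y. *Introductory lectures on convex optimization.* Boston: Kluwer; 2004.
6. Zhang Z, Lan G. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807.
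7. Deng Q, Lan G, Lin Z. Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319.
8. Giesen J, Müller J, Laue S, Swiercy S. Approximating concavely parameterized optimization problems. In: *Advances in Neural Information Processing Systems 25*; 2012.
9. Ndiaye E, Le T, Fercoq O, Salmon J, Takeuchi I. Safe grid search with optimal complexity. In: *International Conference on Machine Learning*; 2019.
10. Zhu Y, Liu R. An algorithmic view of $\ell_2$ regularization and some path-following algorithms. *J Mach Learn Res.* 2021;22.
11. Liu H, Grigas P. New methods for parametric optimization via differential equations. Preprint; 2023.
12. Rote G. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing.* 1992;48:337-61.
13. Nemirovski A, Yudin D. *Problem complexity and method efficiency in optimization.* New York: Wiley; 1983.
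14. Guzmán C, Nemirovski A. On lower complexity bounds for large-scale smooth convex optimization. *J Complexity.* 2015;31:1-14.
15. Tseng P. On accelerated proximal gradient methods for convex-concave optimization. Manuscript; 2008.
16. Cartis C, Gould NIM, Toint PL. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM J Optim.* 2011;21:1721-39.
17. Carmon Y, Duchi JC, Hinder O, Sidford A. Lower bounds for finding stationary points I. *Math Program.* 2020;184:71-120.
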